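\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Quadratic Lower Bounds for Black-Box Elimination of Function and Cardinality Constraints in 2-Variable Markov Logic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A function constraint or a cardinality constraint on a binary relation can be removed from a 2-variable Markov logic network (MLN) on $n$ elements using the discrete Fourier transform and $n^2+1$ calls to a weighted first-order model counting oracle (Ku\v{z}elka, 2020). In this paper we show that this is optimal, up to a constant factor, among exact reductions that treat the MLN as a black box and add 2-variable sentences of bounded size to it. Such reductions need $\Omega(n^2)$ calls for a function constraint and for $|R|=k$ with $n\le k\le n^2-n$, even if they are adaptive and use arbitrary complex weights. More generally, in this model every fixed constraint on the out-degrees of elements needs at most one call, or $\Theta(n^2)$ calls, or more than exponentially many. No complexity assumptions are used.
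\end{abstract}

\section{Introduction}

Markov logic networks (MLNs, \citealp{richardson}) describe distributions over relational structures by weighted first-order formulas. When no formula has more than two variables, inference takes time polynomial in the domain size $n$, by algorithms for {\em weighted first-order model counting} (WFOMC) \citep{vdb11,vdb14}. Several extensions of this result work by removing a new construct and calling the 2-variable algorithm as an oracle. Skolemization \citep{vdb14}, for instance, removes existential quantifiers with a single call. It is also {\em modular}: it stays correct whatever other sentences are present.

Extending a result of \citet{kuusisto}, \citet{kuzelka20} removed function and cardinality constraints by a reduction that is modular too, but makes many calls. It evaluates a discrete Fourier transform (DFT) at $n^2+1$ points for a constraint on one binary relation, and at $(n^2+1)^h$ points for $h$ relations. Interpolation plays the same role for counting quantifiers \citep{kuzelka21}. Later work has made the reduction cheaper \citep{toth24} or bypassed it with a dedicated algorithm \citep{sun26}, but we know of no lower bound on the number of calls. Could a better encoding, with more auxiliary predicates and well-chosen complex weights, remove a function constraint with $O(1)$ calls, or at least with $O(n)$?

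In this paper we show that it could not. We consider exact {\em black-box} reductions, which may add any 2-variable sentence of bounded size to the MLN, with weights depending on $n$ and on earlier answers, but may not inspect the MLN. For these reductions we prove the following.
\begin{itemize}
\item The constraint $|R|=k$ needs $\Theta(n^2)$ calls for $n\le k\le n^2-n$. Almost all cardinality constraints on $h$ relations need $\Omega(n^{2h}/\log n)$ calls (Section~\ref{sec:card}).
\item Any fixed positive number of function constraints needs $\Theta(n^2)$ calls (Section~\ref{sec:func}).
\item Every fixed constraint or weight on out-degrees needs at most one call, or $\Theta(n^2)$ calls, or more than $C^n$ calls for every $C$. An algebraic criterion tells the cases apart (Section~\ref{sec:degree}).
\end{itemize}
The quadratic lower bounds survive if the oracle also supports unary evidence, unary cardinality constraints and a linear order. They count calls that return one number each. They do not limit the running time of algorithms that inspect the MLN, or that use a bound on the bit-size of its weights to pack a whole polynomial into one number.

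The closest earlier results are in algebraic combinatorics. \citet{fls} and \citet{cai} showed that the number of perfect matchings is not a weighted homomorphism count. These are statements about one call, with weights that do not depend on $n$. For reductions that only reweight $R$, the number of calls for $|R|=k$ is the Waring rank of a binary monomial, which is known \citep{carlini}. Our upper bounds are instances of the interpolation that converts border rank to rank \citep{bini,christandl}. The new part is the quadratic lower bound in the presence of auxiliary predicates. A single call is then a sum of exponentially many product tensors, so bounds on tensor rank do not suffice. We show that all of these products can nevertheless be cancelled by weights on a constant number of ground atoms, once a matching shared by all calls has been fixed.

\section{Background}

\subsection{Notation}

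We write $[p]=\{1,\dots,p\}$ and $0^0=1$. For vectors, $\mathbf{t}^{\mathbf{a}}=\prod_i t_i^{a_i}$. For complex-valued functions on the same finite set, $\langle \mu,W\rangle=\sum_z \mu(z)W(z)$, without conjugation.

\subsection{Discrete Fourier Transform}

We need only one entry of the inverse DFT. If $P$ is a polynomial of degree less than $M$ and $\zeta$ is a primitive $M$-th root of unity, then the coefficient of $\varepsilon^k$ in $P(\varepsilon)$ is
\begin{equation}\label{eq:dft}
\frac1M\sum_{j=0}^{M-1}\zeta^{-jk}P(\zeta^j).
\end{equation}

\subsection{Markov Logic Networks and Weighted Model Counting}

We use function-free first-order logic with equality on a domain $\Delta$ of size $n$. An MLN is a finite set of formulas with real weights, together with hard formulas. A possible world that satisfies the hard formulas has weight $\exp(\sum_\alpha w_\alpha N_\alpha)$, where $N_\alpha$ is the number of true groundings of $\alpha$. In WFOMC, each predicate has a complex weight for its true atoms and another for its false atoms, and we sum the product of these weights over the models of a sentence. The partition function of a 2-variable MLN is the WFOMC of a 2-variable sentence \citep{vdb11}.

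Throughout, $R_1,\dots,R_h$ are the binary relations that we want to constrain, and $h$ is fixed. When $h=1$ we write $R$. From now on a {\em world} $\omega$ interprets only these relations, so it assigns a vector $\omega_{xy}\in\{0,1\}^h$ to each pair $(x,y)\in\Delta^2$. The set of worlds is $\Omega$. An MLN or a weighted sentence {\em induces} a function $\mu:\Omega\to\mathbb{C}$ by summing out all its other predicates.

A {\em constraint} is a function $T:\Omega\to\mathbb{C}$ that is invariant under permutations of $\Delta$. Hard constraints are indicator functions. The partition function of the constrained MLN is $\langle\mu,T\rangle$.

\section{Encodings and Black-Box Reductions}

\subsection{Encodings}

Suppose that a sentence $\Gamma$ induces $\mu$, and that a reduction adds a sentence $\Theta$ which induces $W$ and shares only $R_1,\dots,R_h$ with $\Gamma$. The oracle then returns $\operatorname{WFOMC}(\Gamma\wedge\Theta)=\langle\mu,W\rangle$. We first describe the functions $W$ that can arise.

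\begin{definition}[Encoding]\label{def:enc}
A {\em $p$-cell encoding} is a function $W:\Omega\to\mathbb{C}$ of the form
\begin{equation}\label{eq:enc}
W(\omega)=\sum_{\sigma:\Delta\to[p]}F\big(\sigma,(\omega_{xx})_{x\in\Delta}\big)\prod_{\{x,y\}\subseteq\Delta,\;x\neq y} r\big(\sigma(x),\sigma(y),\omega_{xy},\omega_{yx}\big),
\end{equation}
where $F$ and $r$ are arbitrary complex-valued functions with $r(a,b,z,z')=r(b,a,z',z)$.
\end{definition}

Every 2-variable sentence $\Theta$ induces a $p$-cell encoding, where $p$ depends only on $\Theta$. Indeed, Skolemization turns $\Theta$ into a sentence $\forall x\forall y:\psi(x,y)$ that induces the same function \citep{vdb14}. Let $\sigma(x)$ be the {\em cell} of $x$, that is, the truth values of the atoms that mention no other element. Once the cells are fixed, different pairs $\{x,y\}$ contribute independently, which gives (\ref{eq:enc}); see \citet{beame}.

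Leaving $F$ unrestricted makes our lower bounds stronger. It lets an encoding use unary evidence and arbitrary cardinality constraints on unary predicates. It also allows any number of extra domain elements that $\Gamma$ does not see, since their total contribution depends only on $\sigma$. Our upper bounds use none of these features.

\subsection{Counting the Calls}

\begin{definition}[Black-box reduction]
A {\em black-box reduction} for a constraint $T$ is a deterministic procedure that is given $n$, chooses encodings $W_1,W_2,\dots$ one at a time, receives the numbers $\langle\mu,W_j\rangle$, and finally outputs $\langle\mu,T\rangle$. It must be correct for every $\mu$ induced by a constant-free 2-variable MLN, of any size. Its own computation is unrestricted.
\end{definition}

Let $\kappa_p(T)$ be the least number of $p$-cell encodings whose linear span contains $T$. Clearly $\kappa_p(T)$ calls suffice.

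\begin{example}\label{ex:dft}
The function $\varepsilon^{|R|}$ is a 1-cell encoding. Applying (\ref{eq:dft}) to it shows that $\kappa_1(T)\le n^2+1$ for every constraint $T$ that depends only on $|R|$. This is the reduction of \citet{kuzelka20}.
\end{example}

Adaptivity and non-linear processing of the answers help very little.

\begin{lemma}\label{lem:linear}
Every black-box reduction for $T$ that uses $p$-cell encodings makes at least $\kappa_p(T)/2$ calls on some MLN.
\end{lemma}
\begin{proof}
We first note that every positive permutation-invariant function $\mu$ is induced by a constant-free 2-variable MLN. Take unary predicates $U_1,\dots,U_n$ and a hard sentence saying that they partition $\Delta$ into singletons. For each world $\omega$, add a 2-variable sentence that describes $\omega$ in terms of these names, with weight $\log(\mu(\omega)/n!)$.

Let $W_1,\dots,W_K$ be the calls made on $\mu=1$. Let $V_j$ be the average of $W_j$ over all permutations of $\Delta$. Averaging changes only $F$, so $V_j$ and its complex conjugate are $p$-cell encodings. We claim that $T$ lies in the span $U$ of these $2K$ functions.

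Otherwise some $\nu$ satisfies $\langle\nu,T\rangle\neq0$ and annihilates $U$. Averaging $\nu$, we may assume that it is permutation-invariant. Since $U$ is closed under conjugation, we may also assume that $\nu$ is real, by passing to its real or imaginary part. Now $\langle\nu,W_j\rangle=\langle\nu,V_j\rangle=0$ for all $j$. For small $\delta>0$ the function $1+\delta\nu$ is positive, so it is induced by an MLN. It gives the same answers as $\mu=1$ but requires a different output, which is a contradiction.
\end{proof}

For $T\geq0$ the same argument covers marginal queries. Let a hidden atom $\gamma$ switch between the functions $1+\delta\nu$ and $1$. No call, with or without $\gamma$, depends on $\delta$, but the probability of $\gamma$ in the constrained MLN does.

\subsection{Cancelling Many Encodings at Once}

To bound $\kappa_p(T)$ from below, we need a function $\nu$ that annihilates the given encodings and does not annihilate $T$. We will reserve a constant number of pairs for each encoding, placed so that every assignment of cells runs into one of them. The next lemma says where to put them. It uses parallel classes of an affine plane, a familiar device in Ramsey theory; see \citet{fox} for related packings.

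\begin{lemma}\label{lem:graphs}
Let $s\ge32P^4$ and $K\le s^2/(64P^4)$. There are pairwise edge-disjoint graphs $G_{j,c}$ on $[s]$, for $j\in[K]$ and $c\in[P]$, with the following property. For every colouring $[s]\to[P]$ and every $j$, there is a colour $c$ such that some edge of $G_{j,c}$ has both ends coloured $c$.
\end{lemma}
\begin{proof}
By Bertrand's postulate, choose a prime $q$ with $P<q\le2P$, put $t=q^2\le4P^2$, and choose a prime $m$ with $s/(2t)\le m\le s/t$. Then $m\ge t$ and $m^2\ge K$. Regard $\{0,\dots,t-1\}\times\mathbb{F}_m$ as a subset of $[s]$. The $m^2$ sets
$$\{(i,\alpha+\beta i):0\le i<t\},\qquad \alpha,\beta\in\mathbb{F}_m,$$
have $t$ elements each, and any two of them share at most one element. Give each $j$ its own set and identify this set with the plane $\mathbb{F}_q^2$. Let $G_{j,c}$ join two of its points when the line through them has slope $c$. These graphs are pairwise edge-disjoint.

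If no edge of $G_{j,c}$ has both ends coloured $c$, then each of the $q$ lines of slope $c$ has at most one point of colour $c$. If this holds for all $c$, the plane has at most $Pq<q^2$ points, a contradiction.
\end{proof}

In the next lemma, $\theta_*$ should be thought of as the weight with which $T$ treats a pair, once the pairs $(x_u,y_u)$ have been weighted by $\ell$. The same weighting forces each encoding to treat many pairs differently from $\theta_*$, and we exploit this difference.

\begin{lemma}\label{lem:main}
Let $X=\{x_1,\dots,x_s\}$ and $Y=\{y_1,\dots,y_s\}$ be disjoint subsets of $\Delta$ with $s\ge32p^8$. Let $W_1,\dots,W_K$ be $p$-cell encodings with $K\le s^2/(64p^8)$. Let $\theta_*,\ell:\{0,1\}^h\to\mathbb{C}$ satisfy $\theta_*\neq0$ and $\langle\ell,\theta_*\rangle=0$.

Then there are functions $\ell_{uv}:\{0,1\}^h\to\mathbb{C}$, with $\ell_{uu}=\ell$ and with $\langle\ell_{uv},\theta_*\rangle=1$ for $u\neq v$, such that
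\begin{equation}\label{eq:nu}
\nu(\omega)=\nu_0(\omega)\prod_{u,v\in[s]}\ell_{uv}(\omega_{x_uy_v})\,\mathds{1}(\omega_{y_vx_u}=\mathbf{0})
\end{equation}
annihilates $W_1,\dots,W_K$ whenever $\nu_0$ depends only on pairs outside $(X\times Y)\cup(Y\times X)$.
\end{lemma}
\begin{proof}
Let $r_j$ be the function $r$ of $W_j$. For $c=(a,b)\in[p]^2$ put $\theta_{j,c}(z)=r_j(a,b,z,\mathbf{0})$. Take the graphs of Lemma~\ref{lem:graphs} for the $P=p^2$ colours $c$.

Suppose that $\langle\ell,\theta_{j,c}\rangle\neq0$. Then $\theta_*$ is not a multiple of $\theta_{j,c}$, because $\theta_*\ne0$ and $\langle\ell,\theta_*\rangle=0$. Hence there is a function $\lambda_{j,c}$ with
$$\langle\lambda_{j,c},\theta_{j,c}\rangle=0,\qquad\langle\lambda_{j,c},\theta_*\rangle=1.$$
We set $\ell_{uv}=\ell_{vu}=\lambda_{j,c}$ for every edge $\{u,v\}$ of $G_{j,c}$. There are no conflicts, since the graphs are edge-disjoint. For the remaining pairs $u\neq v$ we take any $\ell_{uv}$ with $\langle\ell_{uv},\theta_*\rangle=1$.

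Substituting (\ref{eq:enc}) and (\ref{eq:nu}) and summing over each pair separately, we get
$$\langle\nu,W_j\rangle=\sum_{\sigma:\Delta\to[p]}B_{j,\sigma}\prod_{u,v\in[s]}\big\langle\ell_{uv},\theta_{j,(\sigma(x_u),\sigma(y_v))}\big\rangle,$$
where $B_{j,\sigma}$ collects the pairs outside $(X\times Y)\cup(Y\times X)$. We show that every summand is zero. Given $\sigma$, colour each $u\in[s]$ by $(\sigma(x_u),\sigma(y_u))$. By Lemma~\ref{lem:graphs}, some edge $\{u,v\}$ of some $G_{j,c}$ has both ends coloured $c$. Then $(\sigma(x_u),\sigma(y_v))=c$ as well. If $\langle\ell,\theta_{j,c}\rangle=0$, the factor with index $(u,u)$ is zero. Otherwise the factor with index $(u,v)$ is $\langle\lambda_{j,c},\theta_{j,c}\rangle=0$.
\end{proof}

For hard constraints the following special case is usually enough.

\begin{corollary}\label{cor:matching}
Let $X$ and $Y$ be as in Lemma~\ref{lem:main}. Let $\omega^0$ be a world in which the pairs $(x_u,y_u)$ have a common value $z_0\neq\mathbf{0}$ and all other pairs between $X$ and $Y$, in either direction, have value $\mathbf{0}$. Suppose that $T(\omega^0)\neq0$, and that $T$ becomes zero whenever we change one or more of the pairs $(x_u,y_v)$ with $u\neq v$. Then $\kappa_p(T)>s^2/(64p^8)$.
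\end{corollary}
\begin{proof}
Given at most $s^2/(64p^8)$ encodings, apply Lemma~\ref{lem:main} with $\theta_*(z)=\mathds{1}(z=\mathbf{0})$ and $\ell(z)=\mathds{1}(z=z_0)$. Let $\nu_0$ indicate agreement with $\omega^0$ outside $(X\times Y)\cup(Y\times X)$. Only $\omega^0$ contributes to $\langle\nu,T\rangle$, and $\ell_{uv}(\mathbf{0})=1$ for $u\neq v$. So $\langle\nu,T\rangle=T(\omega^0)\neq0$, and $T$ is not in the span of the encodings.
\end{proof}

Lemma~\ref{lem:main} also holds if the encodings may use a linear order axiom \citep{toth23}, with $p^8$ replaced by $16p^8$. In that case (\ref{eq:enc}) has a further sum over linear orders $\prec$, the function $F$ may depend on $\prec$, and the factor of a pair may depend on which of its elements comes first. We use $2p^2$ colours, adding to the colour of $u$ whether $x_u\prec y_u$. If $x_u\prec y_u$ and $x_v\prec y_v$, then $x_u\prec y_v$ or $x_v\prec y_u$, and likewise for the reverse order. So if $u$ and $v$ both have colour $c$, one of the pairs $(x_u,y_v)$ and $(x_v,y_u)$ has the weight $\theta_{j,c}$. We placed $\lambda_{j,c}$ on both, so the summand is again zero. Lemma~\ref{lem:linear} is unchanged. Hence all the quadratic lower bounds below extend to such oracles.

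\section{MLNs with Cardinality Constraints}\label{sec:card}

We can now show that the reduction in Example~\ref{ex:dft} is optimal up to a constant factor, unless the prescribed cardinality is very close to $0$ or to $n^2$.

\begin{proposition}\label{prop:card}
Let $T$ be the indicator of $|R|=k$ and let $s=\min\{k,\,n^2-k,\,\lfloor n/2\rfloor\}$. If $s\ge32p^8$, then
$$\frac{s^2}{64p^8}<\kappa_p(T)\le n^2+1.$$
In particular, $\kappa_p(T)=\Theta(n^2)$ for every fixed $p$ when $n\le k\le n^2-n$.
\end{proposition}
\begin{proof}
The upper bound is Example~\ref{ex:dft}. Replacing $R$ by its complement maps $p$-cell encodings to $p$-cell encodings, so we may assume $k\le n^2/2$. Choose disjoint sets $X$ and $Y$ of size $s$. There are $n^2-2s^2\ge n^2/2$ pairs outside $(X\times Y)\cup(Y\times X)$. Let $\omega^0$ consist of $k-s$ of them and of the $s$ pairs $(x_u,y_u)$. It satisfies the constraint, and adding any pairs violates it. Now apply Corollary~\ref{cor:matching}.
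\end{proof}

Some restriction on $k$ is needed. For example, $|R|=0$ is itself a 2-variable sentence.

\citet{kuzelka20} allows an arbitrary constraint $g(|R_1|,\dots,|R_h|)=1$ and handles it with $(n^2+1)^h$ calls. A counting argument shows that this is nearly optimal for most $g$. Unlike our other bounds, this one concerns plain sentences rather than the more general encodings of Definition~\ref{def:enc}. We use the theorem of \citet{ronyai} that $N$ polynomials of degree at most $d$ in $V$ variables, over any field, have at most $\binom{Nd+V}{V}$ patterns of zero and non-zero values.

\begin{proposition}\label{prop:most}
Fix a finite set $\mathcal{E}$ of constant-free 2-variable sentences and let $N=(n^2+1)^h$. For all but a $2^{-N/2}$ fraction of the functions $g:\{0,\dots,n^2\}^h\to\{0,1\}$, a black-box reduction for $g(|R_1|,\dots,|R_h|)$ that adds sentences from $\mathcal{E}$, with arbitrary complex weights, needs $\Omega(N/\log n)$ calls.
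\end{proposition}
\begin{proof}
The functions induced by these sentences are permutation-invariant, and conjugating one of them changes only the weights. By the proof of Lemma~\ref{lem:linear}, a reduction with $K$ calls therefore expresses the constraint as a linear combination of $2K$ of them.

Choose one world for each of the $N$ vectors of cardinalities. For a fixed sequence of $2K$ sentences, the values of the linear combination at these worlds are $N$ polynomials in the weights and the coefficients. They have $V=O(K)$ variables and degree $d=n^{O(1)}$, and their zero pattern determines $g$. So at most $|\mathcal{E}|^{2K}(Nd+1)^V=2^{O(K\log n)}$ functions $g$ have a reduction with $K$ calls. This is at most $2^{N/2}$ if $K\le cN/\log n$ for a small enough $c>0$.
\end{proof}

\section{MLNs with Function Constraints}\label{sec:func}

The constraint $\textit{Func}(R)$ says that every $x$ has exactly one $y$ with $R(x,y)$. \citet{kuzelka20} rewrites it as $\forall x\exists y:R(x,y)$ together with $|R|=n$. Proposition~\ref{prop:card} shows that the second conjunct is expensive, but leaves open whether a different rewriting would be cheaper. We show next that none is, beyond a constant factor.

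For the upper bounds here and in Section~\ref{sec:degree} we use one simple kind of sentence. Let $\mathbf{d}(x)\in\mathbb{N}^h$ be the vector of out-degrees of $x$ in $R_1,\dots,R_h$. For $f:\mathbb{N}^h\to\mathbb{C}$ put
$$T_f(\omega)=\prod_{x\in\Delta}f(\mathbf{d}(x)).$$

\begin{lemma}\label{lem:exp}
If $f(\mathbf{a})=\sum_{j=1}^p\gamma_j\mathbf{c}_j^{\mathbf{a}}$ with $\gamma_j\in\mathbb{C}$ and $\mathbf{c}_j\in\mathbb{C}^h$, then $T_f$ is a $p$-cell encoding. It is induced by a 2-variable sentence that depends only on $p$ and $h$.
\end{lemma}
\begin{proof}
Require each element to satisfy exactly one of $U_1,\dots,U_p$, and define $\xi_{ij}(x,y)\Leftrightarrow U_j(x)\wedge R_i(x,y)$. Give true atoms of $U_j$ the weight $\gamma_j$ and true atoms of $\xi_{ij}$ the weight $[\mathbf{c}_j]_i$. All other weights are $1$. In (\ref{eq:enc}) we then have $r(a,b,z,z')=\mathbf{c}_a^{z}\mathbf{c}_b^{z'}$.
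\end{proof}

\begin{proposition}\label{prop:func}
Let $T$ be the indicator of $\textit{Func}(R_1)\wedge\dots\wedge\textit{Func}(R_h)$. For all $p\geq1$, $n\ge64p^8$ and $q\ge2$,
$$\kappa_p(T)>\frac{\lfloor n/2\rfloor^2}{64p^8}\qquad\text{and}\qquad\kappa_{q^h}(T)\le\frac{hn(n-1)}{q}+1.$$
The upper bound is attained by varying the weights of one fixed 2-variable sentence.
\end{proposition}
\begin{proof}
Choose disjoint sets $X$ and $Y$ of size $\lfloor n/2\rfloor$. In $\omega^0$, let every $R_i$ be the function that maps each $x_u$ to $y_u$ and fixes all other elements. Adding any pair to any $R_i$ violates the constraint, so Corollary~\ref{cor:matching} gives the lower bound.

For the upper bound let $\zeta$ be a primitive $q$-th root of unity. For $\varepsilon\neq0$ put
$$\varphi_\varepsilon(d)=\frac1{q\varepsilon}\sum_{j=0}^{q-1}\zeta^{-j}(\varepsilon\zeta^j)^d=
\begin{cases}\varepsilon^{d-1}&\text{if }d\equiv1\pmod q,\\0&\text{otherwise.}\end{cases}$$
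Let $f_\varepsilon(\mathbf{a})=\prod_i\varphi_\varepsilon(a_i)$. By Lemma~\ref{lem:exp}, $T_{f_\varepsilon}$ is a $q^h$-cell encoding. At each world its value is a polynomial in $\varepsilon^q$ of degree at most $hn(n-1)/q$, with constant term $T(\omega)$. We extract this term by (\ref{eq:dft}).
\end{proof}

Thus the quadratic overhead has to be paid, but only once for all function constraints together. For one constraint and $p\geq2$, the number of calls lies between constant multiples of $n^2/p^8$ and $n^2/p$ once $n$ is large. In particular, a black-box reduction with $O(n^{2-\delta})$ calls, for $0<\delta\le1$, needs $\Omega(n^{\delta/8})$ cells. Exactness is essential here, because the single encoding $T_{f_\varepsilon}$ converges to $T$ as $\varepsilon\to0$.

\section{MLNs with Arbitrary Degree Constraints}\label{sec:degree}

Existential quantifiers and function constraints both have the form $T_f$, yet the former need one call and the latter $\Theta(n^2)$. We now classify all functions $f:\mathbb{N}^h\to\mathbb{C}$ that do not depend on $n$.

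Let $L$ be the linear functional on $\mathbb{C}[\mathbf{t}]=\mathbb{C}[t_1,\dots,t_h]$ with $L(\mathbf{t}^{\mathbf{a}})=f(\mathbf{a})$. Put
$$I_f=\{g:L(gg')=0\text{ for all }g'\in\mathbb{C}[\mathbf{t}]\},\qquad A_f=\mathbb{C}[\mathbf{t}]/I_f.$$
The ideal $I_f$ consists of the linear recurrences with constant coefficients that $f$ satisfies. The functional $L$ is well defined on $A_f$, and $\dim A_f$ is the rank of the infinite Hankel matrix $(f(\mathbf{a}+\mathbf{b}))_{\mathbf{a},\mathbf{b}}$. For $h=1$, the three cases below say that the shortest recurrence of $f$ has simple roots, has a repeated root, or does not exist.

\begin{proposition}\label{prop:tri}
Let $f:\mathbb{N}^h\to\mathbb{C}$ be fixed.
\begin{enumerate}
\item[(i)] If $A_f$ is finite-dimensional and has no non-zero nilpotent element, then $T_f$ is induced by one fixed weighted 2-variable sentence.
\item[(ii)] If $A_f$ is finite-dimensional and has a non-zero nilpotent element, then $\kappa_p(T_f)=\Omega(n^2)$ for every $p$, and $hn^2+1$ calls with one fixed 2-variable sentence suffice.
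\item[(iii)] If $A_f$ is infinite-dimensional, then for all $p$ and $C$ we have $\kappa_p(T_f)>C^n$ when $n$ is large enough.
\end{enumerate}
\end{proposition}
\begin{proof}
A finite-dimensional $A_f$ is a product of local algebras, one for each of finitely many points $\mathbf{c}\in\mathbb{C}^h$. So $L$ is a finite linear combination of partial derivatives, of various orders, evaluated at these points.

\smallskip
{\em (i)} Every local factor is $\mathbb{C}$, so $L$ is a linear combination of evaluations and Lemma~\ref{lem:exp} applies.

\smallskip
{\em (ii), upper bound.} Replace each derivative in $L$ by the corresponding difference quotient with step $\varepsilon$, and let $f_\varepsilon(\mathbf{a})$ be the value of the resulting functional at $\mathbf{t}^{\mathbf{a}}$. For $\varepsilon\neq0$, the function $f_\varepsilon$ has the form required by Lemma~\ref{lem:exp}, with a fixed number of terms. Moreover, $f_\varepsilon(\mathbf{a})$ is a polynomial in $\varepsilon$ of degree at most $\sum_ia_i$ with constant term $f(\mathbf{a})$. Hence $T_{f_\varepsilon}(\omega)$ has degree at most $hn^2$ and constant term $T_f(\omega)$, and we apply (\ref{eq:dft}).

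\smallskip
{\em (ii), lower bound.} We first find a point $\mathbf{c}$, an index $i$ and a polynomial $g$ such that
\begin{equation}\label{eq:socle}
L\big(g\cdot(t_i-c_i)\cdot g'\big)=g'(\mathbf{c})\qquad\text{for all }g'\in\mathbb{C}[\mathbf{t}].
\end{equation}
Take a local factor of $A_f$ whose maximal ideal $\mathfrak{m}$ is non-zero, and let $\mathbf{c}$ be its point. Let $e\ge1$ be the largest integer with $\mathfrak{m}^e\neq0$. Some product $z$ of the identity of this factor with $e$ elements of the form $t_i-c_i$ is non-zero. Since $\mathfrak{m}z=0$, we have $zg'=g'(\mathbf{c})z$ in $A_f$ for every $g'$. Also $L(z)\neq0$, because otherwise $L(zg')=0$ for all $g'$, which would make $z$ zero in $A_f$. Dividing $z$ by $L(z)$ gives (\ref{eq:socle}).

Choose disjoint sets $Z,X,Y\subseteq\Delta$ with $|Z|=\deg g+1$ and $|X|=|Y|=s=\lfloor(n-|Z|)/2\rfloor$. Let $n$ be so large that $s\ge32p^8$, and let at most $s^2/(64p^8)$ encodings be given.

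To a function $\rho$ of some of the pairs leaving an element, we associate the polynomial $\widehat\rho$ obtained by summing $\rho\cdot\mathbf{t}^{\mathbf{a}}$ over all values of these pairs, where $\mathbf{a}$ is the sum of the values. This operation is multiplicative for functions of disjoint sets of pairs. If $\nu=\prod_x\nu_x$, where $\nu_x$ is a function of all the pairs leaving $x$, then
\begin{equation}\label{eq:rows}
\langle\nu,T_f\rangle=\prod_{x\in\Delta}L(\widehat{\nu_x}).
\end{equation}

Apply Lemma~\ref{lem:main} with $\theta_*(\mathbf{a})=\mathbf{c}^{\mathbf{a}}$ for $\mathbf{a}\in\{0,1\}^h$, and with the function $\ell$ for which $\widehat\ell=t_i-c_i$. This is allowed because $\theta_*(\mathbf{0})=1$ and $\langle\ell,\theta_*\rangle=\widehat\ell(\mathbf{c})=0$. We obtain functions $\ell_{uv}$ with $\widehat{\ell_{uv}}(\mathbf{c})=1$ for $u\neq v$.

It remains to choose $\nu_0$. Every polynomial of degree at most $|Z|$ is associated with some function of the pairs in $\{x\}\times Z$. On these pairs we use $g$ if $x\in X$, and $g\cdot(t_i-c_i)$ if $x\notin X$. All remaining pairs outside $X\times Y$ are forced to be $\mathbf{0}$. For the function $\nu$ in (\ref{eq:nu}) we then have
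$$\widehat{\nu_{x_u}}=g\cdot(t_i-c_i)\prod_{v\neq u}\widehat{\ell_{uv}},\qquad\widehat{\nu_x}=g\cdot(t_i-c_i)\quad(x\notin X).$$
By (\ref{eq:socle}) and (\ref{eq:rows}), $\langle\nu,T_f\rangle=1$. Since $\nu$ annihilates the given encodings, $\kappa_p(T_f)>s^2/(64p^8)$.

\smallskip
{\em (iii)} Here a connection-matrix argument in the style of \citet{fls} is enough. Given $m$, choose a non-singular $m\times m$ submatrix $H$ of the Hankel matrix, and let $D$ bound the components of its row and column indices. Split $\Delta$ into sets $Y_1$ and $Y_2$ of size $D$ and the rest $X$. Fix the pairs inside $Y_1\cup Y_2$ so that each element there has a degree vector at which $f$ is non-zero. Any non-zero entry of $H$ provides such a vector.

For each $x\in X$, choose a row index $\mathbf{a}_x$ and a column index $\mathbf{b}_x$ of $H$. Realise them, in a fixed way, as the degrees of $x$ into $Y_1$ and into $Y_2$. Set all other pairs to $\mathbf{0}$. Arrange these worlds in a matrix with rows indexed by $(\mathbf{a}_x)_{x\in X}$ and columns by $(\mathbf{b}_x)_{x\in X}$. On this matrix $T_f$ is a non-zero multiple of $H^{\otimes|X|}$, while each of the $p^n$ summands in (\ref{eq:enc}) has rank at most one. Therefore
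\begin{equation}\label{eq:rank}
\kappa_p(T_f)\ge m^{n-2D}/p^n.
\end{equation}
Taking $m>pC$ finishes the proof.
\end{proof}

We close with two applications of the classification.

\begin{example}
Let $h=1$ and let $f$ be the indicator of a set $S\subseteq\mathbb{N}$, so that $T_f$ says that every out-degree lies in $S$. A sequence of zeros and ones satisfies a linear recurrence exactly when it is eventually periodic. In that case $I_f$ contains $t^e(t^q-1)$ for some $e$ and some $q\geq1$, and $A_f$ has no non-zero nilpotent element exactly when $t(t^q-1)\in I_f$. This gives three kinds of counting quantifiers.
\begin{itemize}
\item If $S$ is periodic on the positive integers, one call suffices. This covers modulo counting and $\exists$. For $\exists$, the identity $f(d)=1^d-0^d$ is Skolemization.
\item If $S$ is eventually periodic but not periodic on the positive integers, black-box reductions need $\Theta(n^2)$ calls. This covers $\exists_{=k}$ and $\exists_{\le k}$ for $k\ge1$, and $\exists_{\ge k}$ for $k\ge2$.
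\item For every other $S$ they need more than exponentially many calls.
\end{itemize}
\end{example}

\begin{example}
Suppose that we soften functionality by giving the 3-variable formula $R(x,y)\wedge R(x,z)\Rightarrow y=z$ a finite real weight $w\neq0$. Up to a factor that depends only on $n$, this is $T_f$ with $f(d)=\lambda^{d(d-1)}$ and $\lambda=e^{-w}$. We have $f(a+b)=f(a)f(b)\lambda^{2ab}$, so every leading square block of the Hankel matrix is a rescaled Vandermonde matrix and is non-singular. With $m=D=\lfloor n/4\rfloor$, inequality (\ref{eq:rank}) shows that black-box reductions need $2^{\Omega(n\log n)}$ calls for every fixed $p$. At $w=+\infty$ the formula becomes $\forall x\exists_{\le1}y:R(x,y)$, and the number drops to $\Theta(n^2)$.
\end{example}

\section{Conclusions}

We have shown that the quadratic overhead of the DFT is unavoidable when a function constraint, or a constraint $|R|=k$ with $n\le k\le n^2-n$, is removed by an exact black-box reduction with encodings of bounded size. Among fixed degree constraints there is nothing between one call and $\Theta(n^2)$ calls, and nothing between $\Theta(n^2)$ and more than exponentially many. To avoid the overhead one has to leave this model, for instance by working with the quantifiers directly, as \citet{sun26} do.

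Two quantitative questions remain open. The first is the correct power of $p$ in Proposition~\ref{prop:func}, which we have only placed between $1$ and $8$. The second is whether the explicit constraint $|R_1|=\dots=|R_h|=\lfloor n^2/2\rfloor$ needs $\Omega(n^{2h})$ calls for $h\ge2$. Proposition~\ref{prop:most} comes within a logarithmic factor of this for most cardinality constraints, but does not exhibit one.

\end{document}
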